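\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\w}{\mathrm{w}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\pup}{\overline{p}}
\newcommand{\pdown}{\underline{p}}
\newcommand{\Gup}{\overline{G}}
\newcommand{\kup}{\overline{\kappa}}
\newcommand{\apool}{\alpha_{\mathrm{pool}}}
\newcommand{\aex}{\alpha_{\mathrm{ex}}}
\newcommand{\aint}{\alpha_{\mathrm{int}}}
\newcommand{\Uex}{U_{\mathrm{ex}}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
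\newtheorem{remark}{Remark}

\title{A short proof of underreaction to regular words\\ under ambiguous noise and quadratic loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
A receiver who distrusts a channel may respond to a message more cautiously than planned. For a common-interest game with ambiguous noise, maxmin preferences and quadratic loss, \citet{bauch} shows that the interim reply to a regular word is at least as close to the pooling action as the ex-ante reply. We prove this by completing a square. The same identity gives a strict inequality for at least one word, provided that all words are used, regular and non-pooling and that at least two error distributions are possible. The original statement asserts strictness for every word under these hypotheses. That assertion is false: the words with a strict inequality can form any nonempty subset of the vocabulary. We also determine which words they are.
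\end{abstract}

\section{Introduction}
\noindent
A message that arrives need not be the message that was sent, and its recipient seldom knows the odds of a mix-up. A cautious recipient can take stock of this danger at two moments. When planning, they guard against one error process that affects all words together. With a word in hand, they guard against the error process that is worst for that word alone. \citet{bauch} compares the two decisions under quadratic loss. A word is called \emph{regular} if the interim reply to it is the Bayesian reply for the largest possible chance that it came from an error. Theorem~1 of that article says that a regular word never moves the receiver further from the pooling action than the ex-ante plan prescribes.

This article derives the comparison from a single identity. If all words are regular, the worst-case ex-ante loss of any plan can be written as
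\[
\text{constant}\;+\;\text{weighted squared distance to the interim reply}\;-\;\text{hedging gain},
\]
and the hedging gain is nondecreasing in the distance of each action from the pooling action. A plan that stops short of the interim reply at some word is therefore improved by adopting the interim reply there. This step needs regularity of that word only.

One clause of the original theorem has to be corrected. Suppose that all words are used, regular and non-pooling, and that there are at least two error distributions. The printed statement then claims a strict inequality for \emph{every} word. Its proof shows that the two replies differ as vectors, which gives a strict inequality for \emph{some} word. We prove the latter and refute the former, by changing only the set of error distributions in Bauch's own example. More generally, under these hypotheses the inequality can be strict on any prescribed nonempty set of words and nowhere else. A separate proposition, not needed for the theorem, gives an exact criterion for strictness at each regular word.

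\medskip
The game belongs to the cheap talk tradition of \citet{CS}. It combines the Voronoi languages of \citet{V} with the channel of \citet{NT}, the preferences of \citet{GS} and prior-by-prior updating, cf.\ \citet{pires}.

The closest work is the proof in Appendix~B of \citet{bauch}, which is the only earlier proof known to us. It first confines the replies to line segments. It then differentiates an auxiliary function for each word and each error distribution, bounds the derivatives uniformly over the distributions, and integrates the bound. The identity above replaces all of these steps. For strictness we keep Bauch's idea of stretching all interim actions by a common factor, but read off the effect from the identity instead of solving a first-order condition.

The general reasons for dynamic inconsistency under multiple priors are well understood. \citet{ES} tie consistency to rectangular sets of priors. \citet{GH} explain its failure by the information available to an adversary, and \citet{lim} stresses that a plan can hedge across observations. Our reading of the last term of the identity as a hedging gain is borrowed from this literature. Another route to the comparison is the classical method of least favorable priors, see \citet{wald}, \citet[Chapter~5]{berger} and, for its use in interim problems, \citet{limpark}. Our proof of the theorem needs no such prior. We turn to that method for the additional word-by-word criterion and in the examples.

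\medskip
Section~\ref{sec:model} recalls the game and Section~\ref{sec:replies} the receiver's two decision problems. Section~\ref{sec:inconsistency} presents the theorem, the criterion and the counterexamples, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix. They use no result from the cited works.

\section{Model}\label{sec:model}
\noindent
We work in the quadratic-loss setting of \citet[Section~4]{bauch}. A state $t$ is drawn from a compact convex set $T\subseteq\R^d$ according to a prior $\mu_0$ with positive density. The sender sees $t$ and picks a word from a finite set $\W$ with $\#\W\geq 2$. With probability $1-p$ this word is delivered. With probability $p$ it is replaced by an independent draw from an \emph{error distribution} $G\in\Delta(\W)$. The receiver then takes an action $s$, and both agents lose $\norm{t-s}^2$, where the norm is Euclidean.\footnote{We admit all actions in $\R^d$. Restricting them to $T$ gives the same best replies, because the projection of an outside action onto $T$ is strictly closer to every state.} About the channel, the agents know only that $p\in\cP=[\pdown,\pup]\subseteq(0,1)$ and $G\in\cG$. The set $\cG\subseteq\Delta(\W)$ is nonempty and compact, but need not be convex.

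Fix any measurable \emph{communication device} $\pi\colon T\to\W$. The \emph{cell} of a word $\w$ is $C(\w)=\pi^{-1}(\w)$, and its mass is $m_\w=\mu_0(C(\w))$. The words of positive mass form $\supp(\pi)$, and $\pi$ has a \emph{full vocabulary} if $\supp(\pi)=\W$. For $\w\in\supp(\pi)$, let $c_\w=\E_{\mu_0}[t\mid C(\w)]$ be the center of the cell. The \emph{pooling action} is $\apool=\E_{\mu_0}[t]$.

A \emph{plan} of the receiver is a map $\alpha\colon\W\to\R^d$. For a known channel, its expected loss is
\begin{equation}\label{eq:loss}
L_{p,G}(\alpha)=(1-p)\,\E_{\mu_0}\big[\norm{t-\alpha(\pi(t))}^2\big]+p\sum_{\w\in\W}G(\w)\,\E_{\mu_0}\big[\norm{t-\alpha(\w)}^2\big].
\end{equation}
For a word outside $\supp(\pi)$, the action $\apool$ is optimal under every channel. As in \citet[Definition~1]{bauch}, all plans and replies are taken to assign $\apool$ to such words. From now on, sums over $\w$ run through $\supp(\pi)$.

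\section{Best Replies}\label{sec:replies}

\paragraph{Ex-ante best reply}
Before a word arrives, the receiver chooses the plan $\aex$ that minimizes
\begin{equation}\label{eq:exante}
\Uex(\alpha)=\max_{G\in\cG}L_{\pup,G}(\alpha).
\end{equation}
This is expression~(7) of \citet{bauch}, for which the theorem is proved there. Setting $p=\pup$ is harmless for every device $\pi$, in equilibrium or not.

\begin{remark}\label{rem:p}
The plan $\aex$ is also the unique minimizer of $\max_{(p,G)\in\cP\times\cG}L_{p,G}$.
\end{remark}

\paragraph{Interim best reply}
After a word $\w\in\supp(\pi)$ arrives, each channel assigns the posterior probability
\[
\kappa=\frac{p\,G(\w)}{(1-p)m_\w+p\,G(\w)}
\]
to an error. The interim reply $\aint(\w)$ is the action $s$ that minimizes
\begin{equation}\label{eq:interim}
\max_{(p,G)\in\cP\times\cG}\Big\{(1-\kappa)\,\E_{\mu_0}\big[\norm{t-s}^2\mid C(\w)\big]+\kappa\,\E_{\mu_0}\big[\norm{t-s}^2\big]\Big\}.
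\end{equation}

Both \eqref{eq:exante} and \eqref{eq:interim} are attained maxima of strictly convex quadratic functions. Hence they are strictly convex, continuous and coercive, so both replies exist and are unique.

\section{Dynamic Inconsistency}\label{sec:inconsistency}

\subsection{Quadratic Loss}
\noindent
Translate the state space so that $\apool=0$. The length of an action then measures how strongly the receiver reacts. Writing $L_0=\E_{\mu_0}[\norm{t}^2]$ and expanding the squares in \eqref{eq:loss} gives
\begin{equation}\label{eq:expansion}
L_{\pup,G}(\alpha)=L_0+\sum_\w\Big[\big((1-\pup)m_\w+\pup\,G(\w)\big)\norm{\alpha(\w)}^2-2(1-\pup)m_\w\langle c_\w,\alpha(\w)\rangle\Big].
\end{equation}

\subsection{Regular Words}
\noindent
Let $\Gup(\w)=\max_{G\in\cG}G(\w)$. For $\w\in\supp(\pi)$ put
\begin{equation}\label{eq:beta}
q_\w=(1-\pup)m_\w+\pup\,\Gup(\w)>0,\qquad \beta(\w)=\frac{(1-\pup)m_\w}{q_\w}\,c_\w,
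\end{equation}
and put $\beta(\w)=0$ for the other words. The largest posterior error probability at $\w\in\supp(\pi)$ is $\kup=\pup\,\Gup(\w)/q_\w$, and $\beta(\w)=(1-\kup)c_\w+\kup\apool$ is the corresponding posterior mean. Definition~4 of \citet{bauch} thus reads as follows.

\begin{definition}
A word $\w$ is \emph{regular} if $\aint(\w)=\beta(\w)$.
\end{definition}

\subsection{Regular words move the receiver no further than planned}

\begin{thm}\label{thm:main}
In the model of Section~\ref{sec:model}, the following hold.
\begin{enumerate}[(i)]
\item Every regular word $\w$ satisfies
\begin{equation}\label{eq:main}
\norm{\aint(\w)-\apool}\leq\norm{\aex(\w)-\apool}.
\end{equation}
\item Suppose that the vocabulary is full, that every word is regular with $c_\w\neq\apool$, and that $\#\cG\geq2$. Then \eqref{eq:main} is strict for at least one word.
\end{enumerate}
\end{thm}

This is Theorem~1 of \citet{bauch} with the same hypotheses, and with ``at least one word'' in place of ``all $\w$'' in part~(ii). Example~\ref{ex:interval} shows that the change is unavoidable. The next result locates the strict inequalities, and so tells exactly when the printed conclusion is true.

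\begin{proposition}\label{prop:criterion}
Let $G^*$ be any minimizer, over the convex hull of $\cG$, of
\[
\Phi(G)=\sum_\w\frac{(1-\pup)^2m_\w^2\norm{c_\w}^2}{(1-\pup)m_\w+\pup\,G(\w)}.
\]
Then, for all $\w\in\supp(\pi)$,
\begin{equation}\label{eq:formula}
\aex(\w)=\frac{(1-\pup)m_\w}{(1-\pup)m_\w+\pup\,G^*(\w)}\,c_\w .
\end{equation}
In particular, \eqref{eq:main} is strict at a regular word $\w\in\supp(\pi)$ if and only if $c_\w\neq\apool$ and $G^*(\w)<\Gup(\w)$.
\end{proposition}

By \eqref{eq:beta} and \eqref{eq:formula}, it makes no difference in Theorem~\ref{thm:main}(ii) whether one requires $c_\w$, $\aint(\w)$ or $\aex(\w)$ to differ from the pooling action.

\subsection{Examples}
\noindent
In both examples the prior is uniform and $\cP=\{p\}$ with $0<p<1$. All hypotheses of Theorem~\ref{thm:main}(ii) are met, as the Appendix verifies.

\begin{example}\label{ex:interval}
As in \citet[Example~1]{bauch}, let $T=[-\tfrac12,\tfrac12]$, and let the sender say $\mathsf L$ if $t<0$ and $\mathsf R$ otherwise. Instead of all error distributions, take $\cG=\{G: G(\mathsf R)\leq\tfrac12\}$. Then
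\[
\aex(\mathsf L)=-\frac{1-p}{4},\qquad \aint(\mathsf L)=-\frac{1-p}{4(1+p)},\qquad \aex(\mathsf R)=\aint(\mathsf R)=\frac{1-p}{4}.
\]
The receiver underreacts to $\mathsf L$ but carries out the plan after $\mathsf R$.

The equality does not hinge on the particular bound $\tfrac12$. If $\cG=\{G: a\leq G(\mathsf R)\leq b\}$ with $0\leq a<b\leq1$, then \eqref{eq:main} is strict for both words if and only if $a<\tfrac12<b$.
\end{example}

\begin{example}\label{ex:disc}
Let $T$ be the unit disc, cut into $n\geq2$ congruent sectors with one word each. Choose any nonempty set $S\subseteq\W$ and let
\[
\cG=\big\{G\in\Delta(\W): G(\w)\leq\tfrac1n\text{ for all }\w\notin S\big\}.
\]
Then $\aex(\w)=(1-p)c_\w\neq0$ for all $\w$, while
\[
\aint(\w)=\begin{cases}\dfrac{\aex(\w)}{1+(n-1)p}, & \w\in S,\\[2ex] \aex(\w), & \w\notin S.\end{cases}
\]
Thus \eqref{eq:main} is strict precisely on $S$. Moreover, $\pi$ is a best reply to $\aex$, so an equilibrium requirement on $(\pi,\aex)$ would not restore the printed claim.
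\end{example}

\section{Conclusion \& Discussion}\label{sec:conclusion}
\noindent
After a regular word $\w$, the receiver acts as if errors produced it with the highest possible probability $\Gup(\w)$. Once $\cG$ has two elements, no single error distribution attains all these bounds together. Under quadratic loss, the resulting slack is a gain to the planning receiver, and lengthening an action never reduces it. This accounts for the direction of the inconsistency. It does not make the inconsistency appear at every word: by Proposition~\ref{prop:criterion}, the plan is followed after any regular word whose bound is already attained by $G^*$.

\appendix
\section{Proofs and Calculations}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In \eqref{eq:expansion}, the coefficient of $\norm{\alpha(\w)}^2$ equals $q_\w-\pup\,(\Gup(\w)-G(\w))$, and $(1-\pup)m_\w c_\w=q_\w\beta(\w)$. Completing the square and maximizing over $G$ gives
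\begin{equation}\label{eq:identity}
\Uex(\alpha)=K+\sum_\w q_\w\norm{\alpha(\w)-\beta(\w)}^2-H(\alpha),
\end{equation}
with the constant $K=L_0-\sum_\w q_\w\norm{\beta(\w)}^2$ and the hedging gain
\[
H(\alpha)=\pup\,\min_{G\in\cG}\sum_\w\big(\Gup(\w)-G(\w)\big)\norm{\alpha(\w)}^2 .
\]
Since $G\leq\Gup$, the gain $H$ is nondecreasing in each length $\norm{\alpha(\w)}$.

\smallskip
(i) Outside $\supp(\pi)$, both $\aex$ and $\beta$ vanish. If $\w\in\supp(\pi)$ and $\norm{\aex(\w)}\leq\norm{\beta(\w)}$, then replacing $\aex(\w)$ by $\beta(\w)$ removes the term $q_\w\norm{\aex(\w)-\beta(\w)}^2$ from \eqref{eq:identity} and does not lower $H$. As $\aex$ is optimal, that term is zero. So every word satisfies
\begin{equation}\label{eq:dichotomy}
\aex(\w)=\beta(\w)\qquad\text{or}\qquad\norm{\aex(\w)}>\norm{\beta(\w)}.
\end{equation}
For a regular word, this gives \eqref{eq:main}.

\smallskip
(ii) If \eqref{eq:main} is strict for no word, then $\aex=\beta$ by \eqref{eq:dichotomy}. No $G\in\cG$ equals $\Gup$, because $\#\cG\geq2$ and a probability vector cannot dominate a different one. Since $\beta(\w)\neq0$ for all $\w\in\W$ and the minimum in $H$ is attained, $H(\beta)>0$. By \eqref{eq:identity},
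\[
\Uex\big((1+\delta)\beta\big)-\Uex(\beta)=\delta^2\sum_\w q_\w\norm{\beta(\w)}^2-(2\delta+\delta^2)H(\beta).
\]
This is negative for small $\delta>0$, contradicting the optimality of $\aex=\beta$.
\end{proof}

The proof of the theorem is complete. The remaining arguments concern the supplementary statements.

\begin{proof}[Proof of Remark~\ref{rem:p}]
By \eqref{eq:loss}, $L_{p,G}(\aex)=(1-p)A+pB_G$, where $A$ does not depend on the channel and $B_G=L_0+\sum_\w G(\w)\norm{\aex(\w)}^2\geq L_0$. Since $\Uex(\aex)\leq\Uex(0)=L_0$, we must have $A\leq L_0$. So $L_{p,G}(\aex)$ is nondecreasing in $p$, and every plan $\alpha\neq\aex$ satisfies
\[
\max_{p,G}L_{p,G}(\aex)=\Uex(\aex)<\Uex(\alpha)\leq\max_{p,G}L_{p,G}(\alpha).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:criterion}]
A minimizer $G^*$ exists because $\Phi$ is continuous and the convex hull of $\cG$ is compact. Let $\alpha^*$ be the plan on the right-hand side of \eqref{eq:formula}. By \eqref{eq:expansion}, it is the unique minimizer of $L_{\pup,G^*}$. For $G\in\cG$, the derivative of $\Phi$ at $G^*$ in the direction $G-G^*$ is nonnegative, that is,
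\[
0\leq-\pup\sum_\w\big(G(\w)-G^*(\w)\big)\norm{\alpha^*(\w)}^2=L_{\pup,G^*}(\alpha^*)-L_{\pup,G}(\alpha^*).
\]
Hence every plan $\alpha\neq\alpha^*$ satisfies
\[
\Uex(\alpha^*)\leq L_{\pup,G^*}(\alpha^*)<L_{\pup,G^*}(\alpha)\leq\Uex(\alpha),
\]
where the last step uses that the loss is affine in $G$. Thus $\aex=\alpha^*$. The criterion follows by comparing \eqref{eq:formula} with \eqref{eq:beta}.
\end{proof}

\begin{proof}[Calculations for Examples~\ref{ex:interval} and~\ref{ex:disc}]
We treat both examples together, with $n=2$ and $S=\{\mathsf L\}$ in the first. By symmetry, $\apool=0$, every cell has mass $\tfrac1n$, and $\E_{\mu_0}[\norm{t}^2\mid C(\w)]=L_0$. The centers $c_\w$ have a common positive length, equal to $\tfrac14$ on the interval. The set $\cG$ contains the uniform distribution and the point mass at each word of $S$. Hence $\#\cG\geq2$, and $\Gup$ equals $1$ on $S$ and $\tfrac1n$ elsewhere.

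\smallskip
\emph{Interim reply.} The expression in braces in \eqref{eq:interim} equals
\[
L_0+\norm{s}^2-2(1-\kappa)\langle c_\w,s\rangle .
\]
For $\kappa=\kup$, its unique minimizer is $s=(1-\kup)c_\w=\beta(\w)$. At this action the expression increases in $\kappa$, so $\kup$ is the worst case. Every other action does strictly worse already at $\kup$. Therefore all words are regular, whatever $\cG$ is, and
\[
\aint(\w)=\frac{1-p}{1-p+np\,\Gup(\w)}\,c_\w .
\]
Inserting $\Gup$ gives the stated values.

\smallskip
\emph{Ex-ante reply.} For uniform $G$, the unique minimizer of \eqref{eq:expansion} is $\alpha(\w)=(1-p)c_\w$. These actions have equal length, so this plan has the same loss under every $G$. Every other plan does strictly worse under the uniform distribution. Hence $\aex(\w)=(1-p)c_\w$.

\smallskip
\emph{Sender.} On the disc, the ex-ante actions have equal length and lie on the bisecting rays of the sectors. So $\pi$ assigns to each state a word whose action is nearest. It thereby minimizes the first term of \eqref{eq:loss}, the only one that depends on the device.

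\smallskip
\emph{General bounds in Example~\ref{ex:interval}.} Both words are regular, as shown above. The function $\Phi$ is a positive multiple of $\frac1x+\frac1{1-x}$, where $x=\tfrac12+p\,(G(\mathsf R)-\tfrac12)$. So $G^*(\mathsf R)$ is the point of $[a,b]$ nearest to $\tfrac12$. By Proposition~\ref{prop:criterion}, both inequalities are strict if and only if $a<G^*(\mathsf R)<b$, that is, if and only if $a<\tfrac12<b$.
\end{proof}

\end{document}
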